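# Optimal ReLU DNN Expression of Products in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge2$ and $\varepsilon\in(0,1/2]$, we determine how large a ReLU neural network must be to approximate the product $x_1\cdots x_n$ on $[-1,1]^n$ with error $\varepsilon$. The customary binary tree has size $O(n\log(n/\varepsilon))$. We prove that the least size of a feedforward network is of order $n\log(2+1/(n\varepsilon))$, uniformly in $n$ and $\varepsilon$, both in $L^\infty$ and in $W^{1,\infty}$. In particular, accuracy $1/n$ costs a bounded number of weights per factor. If only consecutive layers may be connected, the same order holds outside a window around $\varepsilon=1/n$, in which our bounds differ by at most a factor $O(\log\log n)$. The main tool is a network of linear size that compresses sparse vectors exactly and continuously. As an application, tensor product Legendre polynomials in high dimension are shown to be strictly cheaper to emulate than tensor product Chebyshev polynomials.

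**Keywords** Deep ReLU neural networks · Product networks · Optimal network size · Expander graphs · Legendre polynomials

## 1 Introduction

Many expression rate bounds for deep neural networks (DNNs, or NNs) with ReLU activation are proved by replacing the target with a polynomial, and the polynomial with a network. The second step rests on NNs that approximate
$$\operatorname{Prod}_n(x):=x_1\cdots x_n .$$
In their work on holomorphic maps, Opschoor, Schwab and Zech [11, Proposition 2.6] reach accuracy $\varepsilon$ in $W^{1,\infty}([-1,1]^n)$ with a binary tree of size $O(n\log(n/\varepsilon))$. A single multiplication requires size of order $\log(1/\varepsilon)$, so one might expect $n\log(1/\varepsilon)$ to be necessary.

We ask whether a NN must really pay separately for each multiplication. It need not: the optimal size is of order $n\log(2+1/(n\varepsilon))$.

### 1.1 Recent Mathematical Results on ReLU DNN Multiplication

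Multiplication of two numbers at logarithmic cost is due to Yarotsky [20] and, with additional step units, to Liang and Srikant [8]. Trees of such NNs were analyzed in the uniform norm in [15, 16] and in the Lipschitz norm in [11]. The resulting size bound remains in use; see, e.g., [5, Lemma F.8]. Recent improvements for analytic maps, such as [7], concern fixed input dimension. We know of no earlier upper bound of smaller order than $n\log(1/\varepsilon)$, and of no result that is sharp jointly in $n$ and $\varepsilon$.

Lower bounds that compare curvature with the number of affine pieces go back to [8, 14, 20]. For polyhedral approximations of the Euclidean norm, matching bounds of order $n\log(1/\varepsilon)$ were obtained in [3]. Our lower bound adapts these arguments. The main new work is in the upper bound.

### 1.2 Contributions of the Present Paper

Theorem 3.2 gives the optimal size for all $n$ and $\varepsilon$ in the feedforward model of [20], where connections may skip layers. For the layered NNs of [11] and $\varepsilon=n^{-\gamma}$, it gives a threshold: the optimal size is of order $n$ for $\gamma<1$ and of order $n\log n$ for $\gamma>1$. For $\gamma=1$ we obtain the layered size $O(n\log\log n)$, and we do not know whether this is optimal. Theorem 3.5 extends these bounds to tensor product Legendre polynomials and shows that the saving is impossible for Chebyshev polynomials.

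The saving has a simple source. The product is negligible unless $\sum_i(1-|x_i|)$ is moderate. In that case most factors are so close to $\pm1$ that multiplication by them is nearly linear, and only a few need an expensive subnetwork.

The difficulty is that the positions of these few factors depend on the input, whereas the architecture is fixed and its realization is continuous. Moreover, errors in thin switching regions cannot be ignored in our norms. Proposition 2.3 resolves this by moving the relevant entries into a shorter list, at linear cost and without error.

### 1.3 Outline

Section 2 fixes the network models and constructs the compression NN, NNs for long sums, and a NN for the logarithm. Section 3 contains the lower bound and the two main theorems. Section 4 discusses related work and two further applications. A factorization of Legendre polynomials is proved in Appendix A.

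### 1.4 Notation

We write $x_+=\max\{x,0\}$. The $W^{1,\infty}$-norm is the largest of the $L^\infty$-norms of a function and of its first partial derivatives, as in [11, (2.6)]. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise. We abbreviate
$$\mathcal L(n,\varepsilon):=\log\Big(2+\frac1{n\varepsilon}\Big),\qquad \omega(n,\varepsilon):=\log\Big(2+\frac{\log n}{\log(2+n\varepsilon)}\Big).$$
Both change by a bounded factor when $n$ or $\varepsilon$ does. For $y\ge0$ and $\tau>0$ let
$$\operatorname{cut}_\tau(y):=\min\{y,(2y-\tau)_+\}.$$
This number lies in $[0,y]$, vanishes for $y\le\tau/2$, and equals $y$ for $y\ge\tau$.

## 2 Deep Neural Network Constructions

### 2.1 DNN Architecture

A NN of depth $L$ with input $z^0=x$ computes
$$z^l=\Big(\sum_{j<l}W^{l,j}z^j+b^l\Big)_+,\qquad l=1,\dots,L,$$
and returns $\sum_{j\le L}W^{L+1,j}z^j+b^{L+1}$. Its *size* is the number of nonzero weights and biases. It is *layered* if $W^{l,j}=0$ for $j<l-1$.

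For $F:[-1,1]^n\to\mathbb R$ and $k\in\{0,1\}$, let $S_k(F,\varepsilon)$ be the least size of a NN $\Phi$ with $\|F-\Phi\|_{W^{k,\infty}([-1,1]^n)}\le\varepsilon$. Let $S_k^{\rm lay}(F,\varepsilon)\ge S_k(F,\varepsilon)$ be the corresponding minimum over layered NNs.

### 2.2 DNN Calculus

We use the operations of [12] and [11, Sect. 2.2]. The identity, the absolute value, and the minimum and maximum of two numbers are NNs of bounded size. NNs may be composed and run in parallel, at a total size bounded by a constant times the sum of their sizes.

In a layered NN, each value kept for later use costs an additional $O(1)$ per layer. Keeping all values turns a NN with $m$ inputs, size $S$ and depth $L$ into a layered NN of the same depth and of size at most
$$C(S+m)(L+1).\tag{2.1}$$

**Proposition 2.1** [11, Proposition 2.6] *For $n\ge2$, $M\ge1$ and $\delta\in(0,1)$, a layered NN approximates $\operatorname{Prod}_n$ in $W^{1,\infty}([-M,M]^n)$ with error at most $\delta$. Its size is at most $Cn\log(nM^n/\delta)$ and its depth is at most $C\log(n)\log(nM^n/\delta)$.*

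The error is thus $\delta$-Lipschitz in each variable on the whole cube. We use $W^{1,\infty}$-bounds in this form when substituting other functions for the variables.

### 2.3 ReLU DNN Compression of Sparse Vectors

#### 2.3.1 A Tower of Expander Graphs

A 2-lift of a graph is a two-sheeted covering. Its adjacency spectrum consists of that of the base graph and of *new* eigenvalues. Bilu and Linial [4] proved that every graph of maximal degree $\Delta$ has a 2-lift whose new eigenvalues have modulus $O(\sqrt{\Delta\log^3\Delta})$.

Starting from the complete graph $G_0$ on $\Delta+1$ vertices, we obtain successive 2-lifts $G_K=(V_K,E_K)$. They are $\Delta$-regular, with $|V_K|=2^K(\Delta+1)$. On $V=V_K$ put
$$Ag(u):=\frac1\Delta\sum_{v\sim u}g(v),\qquad \|g\|^2:=\frac1{|V|}\sum_{v\in V}g(v)^2 .$$
Then $\|Ag\|\le\mu\|g\|$ for all $g$ of mean zero, where $\mu=O(\sqrt{\log^3\Delta/\Delta})$ is independent of $K$. Set $\lambda:=2^{-8}$, and fix a power of two $\Delta\ge2^8$ so large that
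$$\mu D^{1/4}\le\lambda^2,\qquad\text{where } D:=2\Delta.\tag{2.2}$$

For an integer $p\ge0$, let $X_p\subseteq\mathbb R^V$ consist of the functions that are constant on the fibers of the covering $G_K\to G_{(K-p\log_2D)_+}$. Let $\Pi_p$ be the orthogonal projection onto $X_p$, i.e., averaging over these fibers. The space $X_p$ is invariant under $A$, which acts on it as the normalized adjacency operator of the smaller graph.

For $p'\ge p$, a fiber for $p'$ is a union of at most $D^{p'-p}$ equally large fibers for $p$. Hence
$$g\le D^{p'-p}\,\Pi_{p'}g\qquad\text{for all }0\le g\in X_p.\tag{2.3}$$

#### 2.3.2 Computation of a Potential

The following lemma produces a function that, wherever it is large, greatly exceeds its average over the neighbors. Although the hypothesis is in mean square, the conclusion holds at every vertex.

**Lemma 2.2** *For every integer $p\ge4$ there is a NN of size at most $C|V|$ and depth at most $C\log(2+p^{-1}\log|V|)$ that maps every $g\ge0$ with $\|g\|\le(\lambda^2/D)^p$ to a function $\phi$ satisfying*
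$$\phi\ge g,\qquad A\phi\le\lambda(\phi+1)\qquad\text{on }V.\tag{2.4}$$

*Proof.* We define $\phi$ in Step 1, verify (2.4) in Step 2, and count weights in Step 3.

**Step 1.** Let $B:=A/\lambda$, $p_0:=p$ and $p_{r+1}:=\lfloor5p_r/4\rfloor\ge8p_r/7$. Let $R\ge1$ be minimal with $\lambda^{p_R}|V|^{1/2}\le1$. Then $R\le C\log(2+p^{-1}\log|V|)$. Define nonnegative functions $g_r\in X_{p_r}$ by
$$g_0:=D^p\Pi_pg,\qquad g_{r+1}:=D^{p_{r+1}-p_r}\,\Pi_{p_{r+1}}\big(B^{p_r}g_r-\lambda^{p_r}\big)_+,$$
and set
$$\phi:=\sum_{r=0}^{R-1}\ \sum_{j=0}^{p_r-1}B^jg_r .$$

**Step 2.** We claim that $\|g_r\|\le\lambda^{2p_r}$. For $r=0$ this follows from the hypothesis. If it holds for $r$, the mean $\bar g_r$ satisfies $B^{p_r}\bar g_r=\lambda^{-p_r}\bar g_r\le\lambda^{p_r}$. Therefore
$$(B^{p_r}g_r-\lambda^{p_r})_+\le|B^{p_r}(g_r-\bar g_r)|,$$
and (2.2) gives
$$\|g_{r+1}\|\le D^{p_r/4}(\mu/\lambda)^{p_r}\lambda^{2p_r}\le\lambda^{3p_r}\le\lambda^{2p_{r+1}} .$$
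This proves the claim. In particular, $\max g_R\le|V|^{1/2}\|g_R\|\le\lambda^{p_R}$.

By (2.3), we have $\phi\ge g_0\ge g$ and $B^{p_r}g_r\le\lambda^{p_r}+g_{r+1}$. Telescoping twice yields
$$B\phi-\phi=\sum_{r<R}(B^{p_r}g_r-g_r)\le\sum_{r<R}\lambda^{p_r}+g_R-g_0\le\sum_{r\le R}\lambda^{p_r}\le1 .$$

**Step 3.** Store an element of $X_{p_r}$ by one value per fiber. If $p_r\log_2D\le K$, there are $D^{-p_r}|V|$ fibers. The matrices of $B^{p_r}$ and $\sum_{j<p_r}B^j$ on $X_{p_r}$ then have at most
$$2\Delta^{p_r}D^{-p_r}|V|=2^{1-p_r}|V|$$
nonzero entries each. Otherwise they have at most $(\Delta+1)^2$ entries.

Each projection costs the dimension of the finer space. The sum over $r$ is accumulated from the coarsest space to the finest, with the same cost per step. The total size is $O(|V|+R)=O(|V|)$, and the depth is $O(R)$. ∎

#### 2.3.3 The Compression Network

We place the data on the edges of $G_K$ and send each entry to its endpoint of smaller potential. Near a tie, continuity forces a spurious value to be sent to the other endpoint as well. We cancel it with a copy of opposite sign.

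**Proposition 2.3** *There are absolute constants $\kappa\in(0,1/2]$ and $n_0$ with the following property. For $n\ge n_0$ and $\beta\in(0,\kappa]$ there exist $n'\le n/8$, signs $s_1,\dots,s_{n'}\in\{\pm1\}$, and a NN $(t,m)\mapsto y\in\mathbb R^{n'}$ with*
$$\text{size}\le Cn,\qquad \text{depth}\le C\log\Big(2+\frac{\log n}{\log(1/\beta)}\Big).$$
*Suppose that $t,m\in[0,1]^n$, that $m_i=1$ whenever $t_i\ne0$, and that $\sum_im_i\le\beta n$. Then $y\in[0,1]^{n'}$, and*
$$\sum_{i=1}^nf(t_i)=\sum_{j=1}^{n'}s_jf(y_j)\quad\text{for every function $f$ with }f(0)=0,\tag{2.5}$$
$$\#\{j:y_j>\tau\}\le3\,\#\{i:t_i>\tau\}\quad\text{for every }\tau\ge0.\tag{2.6}$$

*Proof.* **Step 1.** Let $n_0:=|E_0|$ and choose $K$ with $n\le|E_K|<2n$. After padding with zeros, we index $t$ and $m$ by $E_K$. Put $g(v):=2\sum_{e\ni v}m_e$. This function is at most $D$ and has mean at most $D\beta$, so $\|g\|\le D\sqrt\beta$.

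Let $p$ be the largest integer with $D\sqrt\beta\le(\lambda^2/D)^p$. If $\kappa$ is small enough, then $p\ge4$ and $p\ge c\log(1/\beta)$. We compute $\phi$ by Lemma 2.2.

**Step 2.** For an edge $e=\{u,v\}$ define
$$t_{e,u}:=\big(t_e-(\phi(u)-\phi(v))_+\big)_+,\qquad t_e^-:=\min\{t_{e,u},t_{e,v}\}.$$
One of $t_{e,u},t_{e,v}$ equals $t_e$, and the other equals $t_e^-$. Thus, for every $f$,
$$f(t_e)=f(t_{e,u})+f(t_{e,v})-f(t_e^-).\tag{2.7}$$

Suppose $t_{e,u}>0$. Then $m_e=1$, so $\phi(u)\ge2$, and
$$\phi(v)>\phi(u)-1\ge(\phi(u)+1)/3 .$$
By (2.4), the nonnegative values of $\phi$ at the neighbors of $u$ sum to at most $\lambda\Delta(\phi(u)+1)$. Consequently, at most $3\lambda\Delta$ of the numbers $t_{e,u}$, $e\ni u$, are nonzero.

**Step 3.** Assign each edge once and for all to one of its endpoints. At each vertex $u$ form two lists of length $\Delta$. The first contains the $t_{e,u}$ and has sign $+1$. The second contains the $t_e^-$ for the edges assigned to $u$, padded with zeros, and has sign $-1$.

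Each list has at most $3\lambda\Delta$ nonzero entries. Sort it by a NN of bounded size and keep its $3\lambda\Delta$ largest entries. Only zeros are discarded, so (2.7) gives (2.5). Each $t_e$ produces three numbers, all in $[0,t_e]$, which gives (2.6). The number of outputs is
$$6\lambda\Delta|V|=12\lambda|E_K|\le n/8.$$
Apart from the computation of $\phi$, all operations together have size $O(n)$ and bounded depth. ∎

### 2.4 ReLU DNN Emulation of Long Sums

We next sum a function that is cheap to evaluate at small arguments over a vector with few large entries. The function may depend on a shared parameter $\theta$.

**Proposition 2.4** *Let $a\ge1$ and $C_0>0$. Let $n$ exceed a suitable absolute constant, and let $h\in[n^{-3},1/2]$. Assume that $f:[0,1]\times[0,\infty)\to\mathbb R$ satisfies $f(0,\theta)=0$. Assume also that, for each $\ell\in\mathbb N$, some layered NN of size at most $C_0\ell^a$ agrees with $f(t,\theta)$ whenever $t\le2^\ell h$.*

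*Then there is a NN that returns exactly $\sum_{i=1}^nf(t_i,\theta)$ for all $\theta\ge0$ and all $t\in[0,1]^n$ with*
$$\#\{i:t_i>\tau\}\le2(h\tau)^{-1/2}\qquad\text{for all }\tau>0.\tag{2.8}$$
*Its size is at most $Cn\mathcal L(n,h)^a$. A layered NN does the same with size at most $Cn(\mathcal L(n,h)^a+\omega(n,h))$. Both have depth at most $C\log^an$. Here $C=C(a,C_0)$.*

*Proof.* **Step 1.** Padding with zeros, we may assume that $n$ is a power of $4$. Put $\beta:=\kappa/(1+nh)$, and let $\ell_0\ge8$ be the least integer with $4\cdot2^{-\ell_0/2}\le\beta nh$. Then $\ell_0\le C\mathcal L(n,h)$. Set
$$\ell_r:=(r+1)^2\ell_0,\qquad \tau_r:=2^{\ell_r}h,\qquad n_r:=4^{-r}n,$$
and let $R\ge0$ be minimal with $\tau_R\ge1$. Since $h\ge n^{-3}$, we have $R\le C\sqrt{\log n}$ and $\ell_R\le C\log n$. In particular, $n_R\ge n_0$ for large $n$.

**Step 2.** We suppress $\theta$ and construct lists $y^r\in[0,1]^{n_r}$, whose positions carry fixed signs, such that
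$$\#\{j:y^r_j>\tau\}\le2\cdot3^r(h\tau)^{-1/2}\qquad\text{for all }\tau>0.\tag{2.9}$$
We start from $y^0=t$ with positive signs. Let $r<R$. For each entry $y$ of $y^r$ put
$$y':=\operatorname{cut}_{\tau_r}(y),\qquad m:=\min\{1,(4y/\tau_r-1)_+\}.$$
Checking the cases $y\ge\tau_r$ and $y<\tau_r$ gives
$$f(y)=f(y')+f(\min\{y,\tau_r\})-f(\min\{y',\tau_r\}).\tag{2.10}$$
The last two terms are evaluated by NNs of size $C_0\ell_r^a$. They are multiplied by the sign of the entry and added to the output.

If $y'\neq0$, then $m=1$. If $m\ne0$, then $y>\tau_r/4$. By (2.9) and $\ell_r\ge\ell_0+8r$,
$$\frac1{n_r}\sum_jm_j\le\frac{4\cdot12^r\,2^{-\ell_r/2}}{nh}\le\beta .$$
We may therefore apply Proposition 2.3 twice to the pairs $(y',m)$. The first time, we replace the pairs of negative sign by zeros. The second time, we do so for the pairs of positive sign and reverse the output signs.

Together the outputs form, after padding, a list $y^{r+1}$ of length $n_r/4$. Its signed sum of values of $f$ equals that of the $y'$ by (2.5), and it satisfies (2.9) by (2.6). At stage $R$ we evaluate $f$ on all remaining entries. By (2.10), the output is $\sum_if(t_i)$.

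**Step 3.** The size is at most
$$C\sum_{r\le R}n_r\ell_r^a\le Cn\ell_0^a\sum_{r\ge0}4^{-r}(r+1)^{2a}\le Cn\ell_0^a .$$
Each compression has depth $O(\omega(n,h))$, so the total depth is $O(R\,\omega(n,h)+\ell_R^a)=O(\log^an)$.

In the layered version, the compression at stage $r$ costs $O(n_r\omega(n,h))$ by (2.1). The evaluations in (2.10) run in parallel with the later stages and are summed as soon as they finish. Only these $R+1$ sums and $\theta$ need to be kept, at cost $O((R+1)\log^an)=O(n)$. ∎

### 2.5 ReLU DNN Approximation of the Logarithm

Fix $h\in(0,1/2]$ and $q:=e^{-h}$. Let $\Lambda:(0,\infty)\to\mathbb R$ be the piecewise affine interpolant of $-\log z$ at the points $q^j$, $j\in\mathbb Z$. It is convex, and $\Lambda(q^jz)=\Lambda(z)+jh$.

On $I_j:=[q^{j+1},q^j]$ its slope is $-1/\xi$ for some $\xi\in I_j$. This gives the first of the estimates
$$|\Lambda'(z)+1/z|\le Ch/z,\qquad|\Lambda(z)+\log z|\le Ch(1-z),\qquad 0<z\le1.\tag{2.11}$$
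The second follows by integrating from the right endpoint of the cell, because $\min\{h,\log(1/z)\}\le2(1-z)$.

Define $\psi(t):=\Lambda(1-t)-t$ on $[0,1-h]$, and continue it as a constant for $t>1-h$. Then $\psi$ is nondecreasing, and
$$\psi(0)=0,\qquad\psi'(t)=t+O(t^2+h)\quad\text{on }[0,1/2].\tag{2.12}$$

The next proof makes the classical shift-and-add algorithm [9] continuous by treating alternate cells separately, a device used in [21].

**Lemma 2.5** *For every $\ell\in\mathbb N$, a layered NN of size at most $C\ell$ agrees with $\psi$ on $[0,2^\ell h]$.*

*Proof.* Put $k:=2\ell+2$. For $t\le2^\ell h$, the number $z=\max\{1-t,h\}$ satisfies $-\log z\le2^kh$. Indeed, if $2^\ell h\le1/2$, then $-\log z\le2t$. Otherwise $-\log z\le1/h\le2^kh$. It therefore suffices to realize $\Lambda$ on the cells $I_j$ with $0\le j<2^k$.

For even $m\ge2$, define a continuous map $(\alpha_m,\beta_m)$ by
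$$(\alpha_m,\beta_m)(z):=\begin{cases}(z,0),&z\ge q^{m-1},\\ (q^{-m}z,\,mh),&z\le q^m,\end{cases}$$
and by affine interpolation on $I_{m-1}$. Then
$$\Lambda(\alpha_m(z))+\beta_m(z)\le\Lambda(z),$$
with equality outside the interior of $I_{m-1}$. On that cell the inequality holds because the left side is convex, the right side is affine, and they agree at the endpoints. If $j$ is even and $0\le j<2m$, then $\alpha_m$ maps $I_j$ to $I_{j\bmod m}$.

Apply $\alpha_m$ successively for $m=2^{k-1},2^{k-2},\dots,2$, accumulating the values of $\beta_m$. Then add the affine extension of $\Lambda|_{I_0}$, evaluated at the final point. This is a layered NN $\Lambda^*$ of bounded width and depth $O(k)$. It satisfies $\Lambda^*\le\Lambda$ on $(0,\infty)$, with equality on $I_j$ for even $j\in[0,2^k)$. Hence
$$\Lambda(z)=\max\{\Lambda^*(z),\ \Lambda^*(z/q)+h\}$$
on all the required cells. ∎

## 3 Optimal Size Bounds

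### 3.1 Lower Bounds

We treat products, Legendre polynomials and Chebyshev polynomials together.

**Proposition 3.1** *Let $P$ be a nonconstant polynomial with $P(1)=1$, all of whose roots are simple and lie in $(-1,1)$. Let $F(x):=\prod_{i=1}^nP(x_i)$. There is $c=c(P)>0$ such that, for all $n\ge2$ and $\varepsilon\in(0,1/2]$,*
$$S_0(F,\varepsilon)\ge c\,n\,\mathcal L(n,\varepsilon).$$
*If $|P(y_0)|=1$ for some $y_0\in(-1,1)$, then also $S_0(F,\varepsilon)\ge c\,n\log(1/\varepsilon)$.*

*Proof.* Constants may depend on $P$. Let $\Phi$ have size $S$ and uniform error at most $\varepsilon$. By changing any one coordinate of $(1,\dots,1)$, we can change $F$ from $1$ to a negative value. So $\Phi$ depends on every input, and $S\ge n$.

**Step 1.** Let $\eta>0$ be small. For the first assertion take $r:=\eta/n$ and $y_0:=1-r$. For the second take $r:=\eta/\sqrt n$ and the given $y_0$. With $k:=\lfloor n/2\rfloor$, restrict $F$ and $\Phi$ to
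$$x_{2j-1}=y_0+u_j,\qquad x_{2j}=y_0-u_j,\qquad u\in[-r,r]^k,$$
and to $x_n=1$ if $n$ is odd. On this set $F=e^W$, where
$$W(u)=\sum_{j=1}^kw(u_j),\qquad w(s)=\log|P(y_0+s)|+\log|P(y_0-s)|.$$

Summing over the roots $\rho$, we have $(\log|P|)''(y)=-\sum_\rho(y-\rho)^{-2}\le-1/4$. Hence $-C\le w''\le-1/2$. Since $w'(0)=0$, it follows that $|\nabla W|^2\le Ckr^2\le C\eta^2$. In both cases we also have $W\ge-C\eta$. For $\eta$ small enough, depending only on $P$,
$$\nabla^2_uF=F\,\big(\nabla W\nabla W^\top+\nabla^2W\big)\le-\tfrac14I .$$

**Step 2.** At most $S$ units have a nonzero incoming weight. Their activation patterns partition $[-r,r]^k$ into at most $2^S$ convex sets, on each of which $\Phi$ is affine. For $u,u'$ in one such set,
$$\frac{|u-u'|^2}{32}\le F\Big(\frac{u+u'}2\Big)-\frac{F(u)+F(u')}2\le2\varepsilon .$$
Each set thus lies in a ball of radius $8\sqrt\varepsilon$, whose volume is at most $(128\pi e\,\varepsilon/k)^{k/2}$. Comparing volumes gives
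$$S\ge\frac k2\log_2\frac{kr^2}{32\pi e\,\varepsilon}.$$
Here $kr^2\ge c/n$ in the first case and $kr^2\ge c$ in the second. Together with $S\ge n$, this proves both assertions. ∎

### 3.2 ReLU DNN Approximation of Products

**Theorem 3.2** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $\varepsilon\in(0,1/2]$,*
$$c\,n\log\Big(2+\frac1{n\varepsilon}\Big)\le S_0(\operatorname{Prod}_n,\varepsilon)\le S_1(\operatorname{Prod}_n,\varepsilon)\le C\,n\log\Big(2+\frac1{n\varepsilon}\Big),\tag{3.1}$$
$$S_1^{\rm lay}(\operatorname{Prod}_n,\varepsilon)\le Cn\big(\mathcal L(n,\varepsilon)+\omega(n,\varepsilon)\big).\tag{3.2}$$
*For $\varepsilon\ge n^{-2}$, both upper bounds are attained with depth at most $C\log n$.*

*Proof.* The lower bound is Proposition 3.1 with $P(y)=y$. If $\varepsilon<n^{-2}$, then $n/\varepsilon\le(n\varepsilon)^{-3}$, and Proposition 2.1 gives the upper bounds. It also gives them for bounded $n$.

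We may thus assume that $n$ is large and $\varepsilon\ge n^{-2}$. Let $h:=c_0\varepsilon$ with a small absolute constant $c_0$, so that $h\ge n^{-3}$. We construct a NN in Steps 1 and 2, and show in Steps 3 and 4 that its error is $O(h)$, with a constant independent of $c_0$.

**Step 1.** Let $b:=2\log(1/h)$. We need a layered NN $\mathcal E$ that is constant on $[b,\infty)$ and satisfies
$$\|\mathcal E-e^{-(\cdot)}\|_{W^{1,\infty}(0,\infty)}\le2h^2 .\tag{3.3}$$
With $J:=\lceil\sqrt n\rceil$, $w:=b/J$ and $c_j(s):=\min\{1,(s/w-j)_+\}$, we have
$$e^{-\min\{s,b\}}=1+\sum_{j=0}^{J-1}e^{-jw}\big(e^{-wc_j(s)}-1\big),\qquad s\ge0 .$$
Replace $y\mapsto e^{-wy}-1$ by its Taylor polynomial of degree $20$, and emulate the monomials by Proposition 2.1. Since $w=O(n^{-1/2}\log n)$, size $O(\log n)$ gives accuracy $n^{-8}$ in $W^{1,\infty}(0,1)$.

The resulting error on $(0,b)$ is at most $Jn^{-8}\le h^2$. As $e^{-b}=h^2$, (3.3) follows. The NN $\mathcal E$ has size $O(\sqrt n\log n)$ and depth $O(\log n)$.

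**Step 2.** The operation $\frac12(|y+y'|-|y-y'|)$ returns $\operatorname{sgn}(yy')\min\{|y|,|y'|\}$. A binary tree of these operations, of layered size $O(n)$ and depth $O(\log n)$, computes
$$\chi(x):=\operatorname{sgn}(x_1\cdots x_n)\min_i|x_i| .$$
Put
$$z_i:=\max\{|x_i|,h\},\qquad t_i:=1-z_i,\qquad \sigma:=\sum_it_i,\qquad t_*:=\max_it_i=1-\max\{|\chi|,h\}.$$
Let $\theta=\theta(\sigma)$ be the piecewise affine interpolant of $h(1+\sigma)^2$ at $\sigma=0,1,\dots,n$. Then
$$h(1+\sigma)^2\le\theta\le h(2+\sigma)^2,\qquad0\le\theta'\le h(3+2\sigma).\tag{3.4}$$
Computing $t$, $\sigma$ and $\theta$ takes bounded depth and size $O(n)$. Define
$$f(t,\theta):=\psi(t)-\psi(\min\{t,\theta\})\ge0,\qquad H:=\sigma-t_*+\sum_{i=1}^nf(t_i,\theta)-f(t_*,\theta).$$

By Lemma 2.5, $f$ satisfies the hypothesis of Proposition 2.4 with $a=1$. Since $f(\cdot,\theta)$ vanishes on $[0,\theta]$, we may replace $t_i$ in $\sum_if(t_i,\theta)$ by $t_i':=\operatorname{cut}_\theta(t_i)$. For every input $x$ and every $\tau>0$, (3.4) gives
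$$\#\{i:t_i'>\tau\}\le\frac{\sigma}{\max\{\tau,\theta/2\}}\le\frac\sigma{\sqrt{\tau\theta/2}}\le\sqrt{\frac2{h\tau}} .$$
Thus (2.8) holds, and Proposition 2.4 allows us to compute $H$ exactly on the whole cube.

Let $\tilde\times$ be the NN of Proposition 2.1 with two inputs, $M=2$ and accuracy $h$. Our network is
$$\Phi:=\tilde\times\big(\chi,\mathcal E(H)\big).$$
The parts other than the NN of Proposition 2.4 have layered size $O(n)$ and depth $O(\log n)$. This proves the asserted bounds on size and depth.

**Step 3.** The function $H$ is invariant under permutations and sign changes of the inputs. We may therefore work on the open set where $0<x_1<x_i<1$ for all $i\ge2$. There $\chi=x_1$ and $t_*=t_1$. Let $Q:=\prod_{i\ge2}z_i$. We claim that, on this set,
$$\|\mathcal E(H)-Q\|_{W^{1,\infty}}\le Ch .\tag{3.5}$$
Put $\zeta_1:=1$ and $\zeta_j:=z_j$ for $j\ge2$. From $z_i\le e^{-t_i}$ we obtain
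$$\max\{Q,|\partial_jQ|\}\le Q/\zeta_j\le e^{2-\sigma}.\tag{3.6}$$

Where $\sigma>b+1$, we have $H\ge\sigma-1>b$. So $\mathcal E(H)$ is a constant of modulus $O(h^2)$, and (3.5) follows from (3.6).

Now let $\sigma\le b+1$. For small $c_0$, (3.4) gives $h\le\theta\le1/2$. The definitions yield
$$Z:=H+\log Q=\sum_{i\ge2}\Big(\Lambda(z_i)+\log z_i-\psi(\min\{t_i,\theta\})\Big).$$
By (2.12), $\psi$ is $C\theta$-Lipschitz on $[0,\theta]$. Together with (2.11), this gives
$$|Z|\le C\theta\sigma\le Ch(1+\sigma)^3\le1,$$
where the last inequality again holds for small $c_0$.

When we differentiate $Z$, the dependence through $\theta$ affects only the indices with $t_i\ge\theta$. There are at most $\sigma/\theta$ of them, and each contributes at most $C\theta\theta'$. Hence, almost everywhere,
$$|\partial_jZ|\le C\big(h/\zeta_j+\theta+\sigma\theta'\big)\le Ch(1+\sigma)^2/\zeta_j .$$
Since $e^{-H}-Q=Q(e^{-Z}-1)$, it follows from (3.6) that
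$$|e^{-H}-Q|+|\partial_j(e^{-H}-Q)|\le Ch(1+\sigma)^3e^{-\sigma}\le Ch .$$
Finally, $H\ge0$ and $|\partial_jH|\le C/\zeta_j\le C/h$. By (3.3), replacing $e^{-H}$ with $\mathcal E(H)$ changes the value and each derivative by $O(h)$. This proves (3.5).

**Step 4.** By (3.3) and (3.5), we have $|\mathcal E(H)|\le2$, and the partial derivatives of $\mathcal E(H)$ are bounded by $C$. Those of $\chi$ are bounded by $1$. Therefore $\|\Phi-\chi\,\mathcal E(H)\|_{W^{1,\infty}}\le Ch$ on the cube.

The functions $\chi\,\mathcal E(H)$ and $\operatorname{Prod}_n$ have the same symmetries. By (3.5), it remains to compare $x_1Q$ with $\operatorname{Prod}_n$ on the set of Step 3. They coincide where $x_i>h$ for all $i\ge2$. Where $x_i<h$ for some $i\ge2$, also $x_1<h$. Both functions and all their first derivatives are then bounded by $h$.

Altogether $\|\Phi-\operatorname{Prod}_n\|_{W^{1,\infty}}\le Ch$, which is at most $\varepsilon$ for small $c_0$. ∎

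**Remark 3.3** Let $M\ge1$ and $\delta\in(0,1/2]$. The substitution $\Phi\mapsto M^n\Phi(\cdot/M)$ shows that the optimal size for accuracy $\delta$ on $[-M,M]^n$, in either norm, is of order
$$n\log\big(2+M^n/(n\delta)\big).$$
Thus the factor $n$ inside the logarithm of Proposition 2.1 moves from the numerator to the denominator. For fixed $M>1$, the quadratic growth in $n$ in that proposition is unavoidable.

### 3.3 ReLU DNN Approximation of Tensor Product Legendre Polynomials

Let $P_k$ and $T_k$ be the Legendre and Chebyshev polynomials, normalized by $P_k(1)=T_k(1)=1$. For a multi-index $\nu$, let $P_\nu(y)=\prod_jP_{\nu_j}(y_j)$ and $T_\nu(y)=\prod_jT_{\nu_j}(y_j)$. Both have uniform norm $1$. For the orthonormal polynomials of [11], $\varepsilon$ below is therefore a relative accuracy.

The following lemma, proved in Appendix A, reduces $P_\nu$ exactly to a product on the unit cube. The usual linear factors $(y-\rho)/(1-\rho)$ would not do, since their moduli can exceed $1$.

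**Lemma 3.4** *For every $k\ge1$ there are continuous, piecewise affine functions $\xi_1,\dots,\xi_k:[-1,1]\to[-1,1]$, with finitely many pieces, such that $P_k=\xi_1\cdots\xi_k$ on $[-1,1]$.*

**Theorem 3.5** *Fix $p\in\mathbb N$. Let $d>p$, $\nu\in\{1,\dots,p\}^d$ and $\varepsilon\in(0,1/2]$. With constants depending only on $p$,*
$$c\,d\,\mathcal L(d,\varepsilon)\le S_0(P_\nu,\varepsilon)\le S_1(P_\nu,\varepsilon)\le C\,d\,\mathcal L(d,\varepsilon),$$
$$S_1^{\rm lay}(P_\nu,\varepsilon)\le Cd\big(\mathcal L(d,\varepsilon)+\omega(d,\varepsilon)\big).$$
*If all $\nu_j\ge2$, then $S_0(T_\nu,\varepsilon)\ge c\,d\log(1/\varepsilon)$.*

*Proof.* Let $n:=\sum_j\nu_j\in[d,pd]$. By Lemma 3.4, $P_\nu=\operatorname{Prod}_n\circ\,\Xi$, where $\Xi:[-1,1]^d\to[-1,1]^n$ is a layered NN of depth one and size $O(d)$. Each $y_j$ enters at most $p$ components of $\Xi$, whose Lipschitz constants depend only on $p$. Composing $\Xi$ with the NNs of Theorem 3.2 for accuracy $\varepsilon/C$ gives the upper bounds.

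For the lower bounds, some degree $k$ occurs at least $\lceil d/p\rceil\ge2$ times in $\nu$. Set the other variables equal to $1$ and apply Proposition 3.1. In the Chebyshev case take $y_0=\cos(\pi/k)$. ∎

For $\varepsilon=d^{-\gamma}$ with $0<\gamma<1$, layered NNs of size $O(d)$ thus suffice for $P_\nu$, while every NN for $T_\nu$ has size at least of order $d\log d$. This dependence on the dimension contrasts with the dependence on the degree, where the Chebyshev basis has led to better bounds [10].

## 4 Conclusion

### 4.1 Main Results

The least size of a feedforward ReLU NN for the product of $n$ numbers is of order $n\log(2+1/(n\varepsilon))$. Control of the first derivatives costs only a constant factor.

For layered NNs and any fixed $\gamma>0$, our bounds match when $\varepsilon\ge n^{-1+\gamma}$ or $\varepsilon\le1/(n\log^\gamma n)$. Between these ranges a gap of at most $O(\log\log n)$ remains. It is the cost of keeping the data while the potential of Lemma 2.2 is computed. The degree $\Delta$ required by (2.2) is very large, so the constructions settle the asymptotic order but are not proposed for practical use.

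### 4.2 Related Results

Several ingredients of Sect. 2.3 have discrete predecessors. Routing a sparse set through an expander is the principle of Pippenger's self-routing superconcentrators [13]. Placing data on edges and treating them locally at vertices is familiar from expander codes [17]. Reducing a defect and passing it to a smaller instance is the pattern of multigrid methods and of Spielman's codes [18].

These constructions do not directly give continuous NNs of linear size. Comparator networks are continuous, but selecting the $k$ largest of $n$ inputs requires at least $(n-k)\lceil\log_2(k+1)\rceil$ comparators [1]. The compaction circuits of [2] have nearly linear size, but act on Boolean inputs. Sparse intermediate vectors also appear in the ReLU NNs for the median in [6], where the error is measured on average. The new features here are the pointwise potential (2.4), computed at linear cost on a tower of lifts, and its combination with the cancellation (2.7). Together they make the routing exact at every admissible input.

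### 4.3 Applications and Generalizations

#### 4.3.1 Sums over Sparse Vectors

A fixed ReLU architecture can avoid most evaluations at zero entries without knowing their positions.

**Proposition 4.1** *Let $f:[0,1]\to\mathbb R$ be realized by a NN of size $s$, and let $1\le k\le n$. A NN of size at most $C(n+s\sqrt{nk})$ returns exactly $\sum_if(t_i)$ for every $t\in[0,1]^n$ with at most $k$ nonzero entries.*

*Proof.* An affine function can be summed at cost $O(n)$. Subtracting one, we may assume that $f=0$ on some interval $[0,\tau]$ with $\tau>0$. Pad $n$ to a power of $4$, and run Step 2 of the proof of Proposition 2.4 with $\beta=\kappa$ and all $\tau_r=\tau$. The last two terms in (2.10) vanish.

The $r$th list has at most $3^rk$ nonzero entries, so we can continue while $12^rk\le\kappa n$ and $n_r\ge n_0$. When we stop, $n_r\le C\sqrt{nk}$, because $4^r\ge12^{r/2}$. We evaluate $f$ on this last list. ∎

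#### 4.3.2 Sums of Holomorphic Maps on the Simplex

**Proposition 4.2** *Let $u:[0,1]\to\mathbb R$ extend holomorphically to a neighborhood of $[0,1]$. For every $n$, a NN of size at most $C(u)\,n$ approximates $\sum_{i=1}^nu(t_i)$ with $W^{1,\infty}$-error at most $1/n$ on the simplex $\{t\ge0:\sum_it_i\le1\}$.*

*Proof.* Let $h:=c/n$ with $c=c(u)$ small. By [11, Theorem 3.6] in dimension one, a layered NN $\tilde u$ of size $O(\log^2(1/h))$ approximates $u$ in $W^{1,\infty}(0,1)$ with error at most $h$. This settles the claim for bounded $n$.

For large $n$, write $\bar t:=\min\{t,\sqrt h\}$ and put
$$f(t):=u'(0)\,\bar t+u''(0)\,\psi(\bar t)+\tilde u(\max\{t,\sqrt h\})-\tilde u(\sqrt h).$$
Then $f(0)=0$, and $|f'-u'|\le Ch$ by (2.12). Hence $|u(0)+f(t)-u(t)|\le Cht$, so $nu(0)+\sum_if(t_i)$ has error at most $Ch\le1/n$ on the simplex.

The NN $\tilde u$ is needed on $[0,2^\ell h]$ only if $\ell>\frac12\log_2(1/h)$. By Lemma 2.5, $f$ therefore satisfies the hypothesis of Proposition 2.4 with $a=2$. Condition (2.8) holds because $\#\{i:t_i>\tau\}\le\min\{n,1/\tau\}\le(h\tau)^{-1/2}$. Since $\mathcal L(n,h)\le C(u)$, the claim follows. ∎

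## A Proof of Lemma 3.4

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. We use the following classical facts [19]: $P_k$ has the parity of $k$, its roots $\rho_1<\dots<\rho_k$ lie in $(-1,1)$, and $|P_k|<1$ on $(-1,1)$. Constants may depend on $k$. The idea is to let the $\xi_l$ exchange the linear factors of $P_k$ so often that each has modulus close to $|P_k|^{1/k}$.

**Step 1.** We first work on $[0,1]$. Let $\eta>0$ be small, and let $U$ be the union of the disjoint intervals $(\rho_j-\eta,\rho_j+\eta)$. For $N\in\mathbb N$, put $s(y):=0$ on $U$ and $s(y):=\lfloor Ny\rfloor$ elsewhere. Indices of roots are read modulo $k$.

Let $\xi_l$ be the continuous function with $\xi_l(1)=1$ that is a constant multiple of $y-\rho_{l+s(y)}$ on each interval where $s$ is constant. It is well defined because $s$ does not jump at a root. On each such interval, $\xi_1\cdots\xi_k$ is a constant multiple of $P_k$. By continuity and the value at $1$, it equals $P_k$.

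**Step 2.** On $[\rho_k,1]$, each $\xi_l$ is nonnegative and increasing, so it takes values in $[0,1]$. For the rest of the interval consider
$$v_l:=\log|\xi_l|-\tfrac1k\log|P_k|,\qquad v_l(1)=0 .$$
Between the two endpoints of a component of $U$, this function changes by $O(\eta)$. Indeed, the vanishing linear factor has the same modulus at both endpoints, and every other factor changes by a ratio $1+O(\eta)$. Outside $U$,
$$v_l'(y)=\frac1{y-\rho_{l+s(y)}}-\frac1k\sum_{j=1}^k\frac1{y-\rho_j}.$$
For fixed $\eta$, the integral of this expression over $k$ consecutive grid intervals outside $U$ is $O(N^{-2})$. Its integral over any interval outside $U$ is therefore $O(N^{-1})$. Choosing $N$ large in terms of $\eta$, we obtain
$$|\xi_l|\le e^{C\eta}|P_k|^{1/k}\qquad\text{on }[0,1]\setminus U .$$

Within a component of $U$, $|\xi_l|$ is at most $e^{C\eta}$ times its value at the right endpoint. The maximum of $|P_k|$ on $[0,\rho_k+\eta]$ stays bounded away from $1$ as $\eta\to0$. For small $\eta$ we conclude that $|\xi_l|\le1$ on all of $[0,1]$.

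**Step 3.** If $k$ is even, extend every $\xi_l$ evenly to $[-1,1]$. If $k$ is odd, one $\xi_l$ vanishes at $0$. Extend that one oddly and the others evenly. The factorization then holds on $[-1,1]$ by parity. ∎
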